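\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{On Arbitrary Local Optimizers of Acquisition Functions:
Global Regret Bounds without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global Regret Bounds without Restarts}
\institute{}
\maketitle

\begin{abstract}
Regret bounds for Bayesian optimization assume that the acquisition function is
maximized globally, exactly or approximately. Implementations use local optimizers and
rely on random restarts to close the gap. We show that, for Mat\'ern kernels, no global
search is needed. Suppose that each query maximizes the acquisition function only within
distance $\rho$ of itself, and that an adversary chooses among all such points. We prove
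that expected improvement, with a scaled variance and a conservative incumbent, retains
the standard information-gain bound on cumulative regret against the \emph{global}
optimum, up to polylogarithmic factors. The radius may be any constant or may vanish as
$1/\log T$, and the bound is uniform over objectives, however multimodal. For GP-UCB we
prove a corresponding result for each continuous objective. For uncertainty sampling
with a smooth kernel on a torus, no radius is needed: along any sequence of local
maximizers, the posterior variance satisfies a Harnack inequality, so every query is a
global maximizer up to a constant factor.
\end{abstract}

\section{Introduction}

Bayesian optimization looks for a maximizer $x^\dagger$ of an expensive function $f$ by
fitting a Gaussian process and querying a maximizer of an acquisition function, such as
expected improvement (EI)~\cite{Mockus} or GP-UCB~\cite{Srinivas}. The standard regret
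proofs compare the acquisition value of the query with that of $x^\dagger$. A local
optimizer does not permit this comparison.

Kim and Choi~\cite{KimChoi} asked how much is lost by using a local optimizer. Their
bound for $N$ random starts depends on $(1-\beta_g)^N$, where $\beta_g$ is the
probability that one start reaches the global maximizer of the acquisition function.
They give no quantitative lower bound on $\beta_g$, and their analysis concerns a single
round. It suggests that the inner search has to be global, and that restarts are how it
becomes global.

The situation changes once we take into account that the local optimizer has produced
the data. A poor local maximum is a trap only if the acquisition function is low around
it. It can be low there only because of earlier queries, and those queries were local
optimizers too. So the acquisition function was already low around \emph{them}.
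Following such queries backward in time and toward $x^\dagger$, we reach a round in
which the acquisition value of $x^\dagger$ was low. The confidence bounds exclude this,
so the trap never forms.

The difficulty is that a query lowers the acquisition function at other points as well.
Our main lemma shows that a well-explored ball nevertheless contains a past query whose
posterior variance has hardly changed since it was selected. Our contributions are as
follows.
\begin{itemize}
\item Theorem~\ref{thm:ei} bounds the global regret of EI under arbitrary
$\rho$-local optimizers, at a finite horizon and uniformly in $f$.
\item Theorem~\ref{thm:ucb} shows that arbitrary $\rho$-local optimizers of GP-UCB
remain nearly optimistic at every round.
\item Theorem~\ref{thm:var} treats infinitesimal local maximizers of the posterior
variance, by a different argument based on an almost monotone energy.
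\end{itemize}
None of the bounds involves $\beta_g$, $N$, the initialization, or the number of local
maxima.

\section{Background}

We first fix the model and the notion of local optimality, and then discuss earlier work.

\subsection{Bayesian Optimization}

Let $\X=[0,1]^d$, let $f$ attain its maximum $f^\dagger$ at $x^\dagger\in\X$, and fix a
horizon $T\ge3$. The instantaneous regret of the query $x_t$ is
$r_t=f^\dagger-f(x_t)$, and $R_T=\sum_{t\le T}r_t$.

The surrogate has noise variance $\lambda>0$ and a Mat\'ern kernel $k$ with smoothness
$\nu\ge1/2$ and $k(x,x)=1$. Put $m=\nu+d/2\ge1$. The reproducing kernel Hilbert space
$\Hk$ of $k$ on $\mathbb{R}^d$ is the Sobolev space $H^m$, with
\[
\|h\|^2=\int P(\zeta)|\hat h(\zeta)|^2\,d\zeta,\qquad P(\zeta)=c_1(c_2+|\zeta|^2)^m .
\]
Its elements satisfy $|h(x)-h(x')|\le C\|h\|\,|x-x'|^{1/2}$. Unless stated otherwise,
$C$ and $c$ are positive constants that depend only on $d$, $k$ and $\min\{\lambda,1\}$.

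For a finite multiset $A$ of queries, let $k_A$ be the posterior covariance and let
$\sigma_A^2(x)=k_A(x,x)$. Then $k_A$ is the reproducing kernel of $\Hk$ for the norm
$\|h\|_A^2=\|h\|^2+\lambda^{-1}\sum_{y\in A}h(y)^2$. Hence
\begin{equation}\label{eq:var}
\sigma_A(x)=\max\{h(x):\|h\|_A\le1\}.
\end{equation}
In particular, $\sigma_A$ decreases as $A$ grows. Testing with a multiple of
$k(\cdot,x)$ gives
\[
\varsigma:=\sqrt{\lambda/(\lambda+T)}\le\sigma_A\le1\qquad\text{if }|A|\le T .
\]
We write $A_t=\{x_1,\dots,x_{t-1}\}$ and $\sigma_t=\sigma_{A_t}$, and $\mu_t$ is the
posterior mean before round $t$. The maximum information gain is
$\gamma_n=\max_{|A|=n}\frac12\log\det(I+\lambda^{-1}k(A,A))$. Every sequence of queries
satisfies~\cite{Srinivas}
\begin{equation}\label{eq:info}
\sum_{t\le n}\sigma_t^2(x_t)\le 2(1+\lambda)\gamma_n .
\end{equation}

Theorems~\ref{thm:ei} and~\ref{thm:ucb} are deterministic. They assume that, for some
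$\beta\ge1$,
\begin{equation}\label{eq:conf}
|f|\le1\quad\text{and}\quad|\mu_t-f|\le\beta\sigma_t
\qquad\text{on $\X$, for all $t\le T$.}
\end{equation}
The first condition is a normalization, obtained by rescaling $f$ and $\mu_t$. The
second holds with probability $1-\delta_0$ in both usual settings.
\begin{itemize}
\item If $f\in\Hk$ and the noise is conditionally sub-Gaussian, it holds with
$\beta=O(\|f\|+\sqrt{(\gamma_T+\log(1/\delta_0))/\lambda})$~\cite{Whitehouse}. Here the
rule that selects the queries may even know $f$.
\item If $f$ and the noise are drawn from the model and the rule sees only the data, it
holds with $\beta=O(\sqrt{\log(T/\delta_0)})$. Indeed, given the data,
$(f-\mu_t)/\sigma_t$ is a centered Gaussian process with unit variance and canonical
metric at most $C\sqrt T|x-x'|^{1/2}$. Dudley's bound and Gaussian concentration apply.
\end{itemize}

\begin{definition}[Acquisition functions]
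Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let
$\Psi(g,w)=g\Phi(g/w)+w\phi(g/w)$. For a scale $\omega>0$, EI and GP-UCB are,
respectively,
\[
a_t(x)=\Psi\big(\mu_t(x)-\xi_t,\ \omega\sigma_t(x)\big)
\qquad\text{and}\qquad a_t(x)=\mu_t(x)+\omega\sigma_t(x).
\]
The incumbent is given by $\xi_1=-2$ and
$\xi_{t+1}=\max\{\xi_t,\ \mu_t(x_t)-2\beta\sigma_t(x_t)\}$.
\end{definition}
Scaling the variance is customary in regret analyses of EI~\cite{WangFreitas,TranThe}.
The use of a pessimistic estimate to choose the incumbent goes back at least
to~\cite{Huang}. Computing $\xi_t$ requires no optimization.

\begin{definition}[$\rho$-local optimizer]
A point $x\in\X$ is a $\rho$-local optimizer of $a_t$ if $a_t(x)\ge a_t(y)$ for all
$y\in\X$ with $|y-x|\le\rho$.
\end{definition}
One finds such a point from any start by moving to the best point within distance $\rho$
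until there is no strict improvement. This process terminates, because its even-numbered
iterates are $\rho$-separated. A global optimizer is $\rho$-local, and so is the best of
any number of $\rho$-local optimizers.

\subsection{Maximization of Acquisition Functions}

Apart from~\cite{KimChoi}, the closest work is that of Kim, Liu and
Chen~\cite{KimLiuChen}. They bound the regret of GP-UCB and Thompson sampling in terms
of the accumulated inaccuracy relative to the global maximum of the acquisition
function. They also show that using $t$ uniform candidates at round $t$ adds
$\tilde O(T^{1-1/d})$ to the regret. Salgia, Vakili and Zhao~\cite{Salgia} replace the
inner optimization by random exploration. These results assume global accuracy or obtain
it by sampling the domain.

Analyses of local Bayesian optimization~\cite{Wu,vonRohr} avoid global search, and they
prove convergence to stationary points or local optima. In bandits on graphs, local
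search is optimal when the reward is unimodal~\cite{Combes}. We know of no earlier
global regret bound for multimodal objectives that uses only local optimality of the
queries.

\section{Performance Analysis}

We state the three theorems, prove the lemmas on which the first two rest, and then give
the proofs.

\subsection{Main Theorems}

Let $p=3m(2m+1)$. We have not tried to optimize this exponent.

\begin{theorem}\label{thm:ei}
There is a constant $C$ with the following property. Assume \eqref{eq:conf}, let
$\rho\in(0,1]$, and let
\begin{equation}\label{eq:omega}
C\left[\frac{\beta\log T}{\rho}+\Big(\frac{\log T}{\rho}\Big)^{p}\right]\le\omega\le T .
\end{equation}
Let each $x_t$ be an arbitrary $\rho$-local optimizer of EI. Then
$a_t(x_t)\ge0.9\,(f^\dagger-\xi_t)$ for every $t\le T$. Moreover,
$r_t\le C\omega\sqrt{\log T}\,\sigma_t(x_t)$ in all but at most $C\log T$ rounds, and
\begin{equation}\label{eq:regret}
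R_T\le C\omega\sqrt{(1+\lambda)\,T\gamma_T\log T}.
\end{equation}
\end{theorem}

For $\omega>T$, the bound \eqref{eq:regret} is trivial. Take $\omega$ equal to the left
side of \eqref{eq:omega}, with $\rho$ constant or with $\rho=1/\log T$. Then
\[
R_T=\tilde O\big(\beta\sqrt{(1+\lambda)T\gamma_T}\big),
\]
which is the standard information-gain bound for exact global maximization. For fixed
$\lambda$, it is $\tilde O(\sqrt{T\gamma_T})$ in the Bayesian setting~\cite{Srinivas} and
$\tilde O(\gamma_T\sqrt T)$ for $f\in\Hk$~\cite{Chowdhury}. The constants are uniform in
$\lambda\ge1$, so the tuning of $\lambda$ in~\cite{Whitehouse} also applies.

The theorem covers global optimizers as a special case. So if one run uses a global
optimizer and another uses any $\rho$-local optimizer, their absolute regret differences
sum to at most twice the right side of \eqref{eq:regret}.

\begin{theorem}\label{thm:ucb}
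There is a constant $C$ with the following property. Assume \eqref{eq:conf}, let
$\rho,\eta\in(0,1]$, and let
\[
C\left[\frac{\beta}{\rho\eta}+\Big(\frac{\log T}{\rho\eta}\Big)^{p}\right]
\le\omega\le T .
\]
Let each $x_t$ be an arbitrary $\rho$-local optimizer of GP-UCB. Then, for every
$t\le T$,
\[
a_t(x_t)\ge f^\dagger-\eta\qquad\text{and}\qquad r_t\le\eta+2\omega\sigma_t(x_t).
\]
If every $x$ with $f(x)\ge f^\dagger-2\eta$ lies within distance $\rho$ of a maximizer
of $f$, then $r_t\le4\omega\sigma_t(x_t)$ for every $t\le T$, and
$R_T\le4\omega\sqrt{2(1+\lambda)T\gamma_T}$.
\end{theorem}

For every continuous $f$ and every $\rho$, compactness gives an $\eta>0$, independent of
$T$, for which the last hypothesis holds.

Confidence bounds alone cannot give such a result. Consider the rank-one kernel
$g(x)g(x')$ with $0<g\le1$, and let $f=g$. Under \eqref{eq:conf} and for any
$\omega\ge\beta$, GP-UCB is a positive multiple of $g$. A suboptimal $\rho$-local
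optimizer of $g$ can then be selected forever. The proofs must therefore use the
kernel, and they do so mainly in Lemma~\ref{lem:screen}.

The third theorem concerns uncertainty sampling, the limit of GP-UCB as
$\omega\to\infty$. We write $\nabla^2$ for the Laplacian.

\begin{theorem}\label{thm:var}
Replace $\X$ by the torus $\mathbb{R}^d/\mathbb{Z}^d$. Let $k$ be a stationary $C^4$
kernel with $k(x,x)=1$ and $\sum_n(\gamma_n/n)^{3/2}<\infty$. Suppose that
$\nabla^2\sigma_t^2(x_t)\le0$ for all $t$, as is the case whenever $x_t$ is a local
maximizer of $\sigma_t$. Then, for all $t\ge1$,
\[
\max_x|\nabla\log\sigma_t(x)|\le C,\qquad
\max_x\sigma_t(x)\le C\min_x\sigma_t(x),\qquad
\max_x\sigma_t^2(x)\le\frac{C\gamma_t}{t},
\]
where $C$ depends only on $d$, $k$ and $\lambda$.
\end{theorem}

The summability condition holds for the periodic squared exponential kernel, where
$\gamma_n$ is polylogarithmic. It also holds for periodic Mat\'ern kernels with
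$\nu>\max\{2,d\}$, where $\gamma_n=\tilde O(n^{d/(2\nu+d)})$~\cite{VakiliGain}. The last
bound of the theorem is the one that underlies the simple regret analysis of globally
maximized variance in~\cite{VakiliSimple}.

\subsection{Lemmas}

The first three lemmas hold for arbitrary queries. All balls are closed.

\begin{lemma}\label{lem:count}
For $\theta\in(0,1]$, at most $C\theta^{-d-1}$ rounds have
$\sigma_t^2(x_t)>\theta\lambda$.
\end{lemma}
\begin{proof}
Partition $\X$ into at most $C\theta^{-d}$ cubes, on each of which every $h$ with
$\|h\|\le1$ varies by at most $\frac12\sqrt{\theta\lambda}$. Suppose that the cube of
$x_t$ contains at least $4/\theta$ earlier queries, and let $\|h\|_{A_t}\le1$. At one of
those queries $h^2\le\theta\lambda/4$, so $h(x_t)\le\sqrt{\theta\lambda}$. By
\eqref{eq:var}, $\sigma_t^2(x_t)\le\theta\lambda$. \qed
\end{proof}

The next lemma is a form of the screening effect in kriging~\cite{Stein}. Its proof
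adapts the localization technique used for Schr\"odinger operators~\cite{Simon}.

\begin{lemma}[Screening]\label{lem:screen}
Let $A\subset D$ be finite multisets, and let $B$ be a ball with center $x$ and radius
$\kappa\le1$. Suppose that $\sigma_D\le\varepsilon$ on $B$ and that $B$ contains at most
$q$ points of $D\setminus A$. Then
\[
\sigma_D^2(x)\ge\big(1-C\kappa^{-2m}\varepsilon^{1/m}-q\varepsilon^2/\lambda\big)\,
\sigma_A^2(x).
\]
\end{lemma}
\begin{proof}
Let $h=k_A(\cdot,x)/\sigma_A(x)$, so that $\|h\|_A=1$ and $h(x)=\sigma_A(x)$. Let $\chi$
be a fixed smooth bump function, rescaled to be supported in $B$, with $\chi(x)=1$. Put
$g=\chi h$ and $N=\|g\|_D$. By \eqref{eq:var},
\begin{equation}\label{eq:N}
\sigma_A(x)=g(x)\le N\sigma_D(x)\qquad\text{and}\qquad|g|\le\varepsilon N\ \text{ on }B.
\end{equation}
In particular $N\ge1$, and interpolation gives
\[
\|g\|_{H^{m-1}}\le\|g\|_{L^2}^{1/m}\|g\|_{H^m}^{1-1/m}\le C\varepsilon^{1/m}N .
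\]

The reproducing property gives $\ip{h,\chi g}_A=1$. The data terms of
$\ip{\chi h,g}_A$ and $\ip{h,\chi g}_A$ coincide. Therefore
\begin{align*}
\|g\|_A^2-1&=\ip{\chi h,g}_{\Hk}-\ip{h,\chi g}_{\Hk}\\
&\le C\iint|P(\zeta)-P(\zeta')|\,|\hat\chi(\zeta-\zeta')|\,|\hat h(\zeta')|\,
|\hat g(\zeta)|\,d\zeta\,d\zeta' .
\end{align*}
Write $[\zeta]=1+|\zeta|$. The mean value theorem and the inequality
$\max\{[\zeta],[\zeta']\}\le[\zeta-\zeta']\min\{[\zeta],[\zeta']\}$ give
\[
|P(\zeta)-P(\zeta')|\le C[\zeta-\zeta']^{2m}[\zeta']^m[\zeta]^{m-1}.
\]
Since $\int[\zeta]^{2m}|\hat\chi(\zeta)|\,d\zeta\le C\kappa^{-2m}$, Young's inequality
yields
\[
\|g\|_A^2\le1+C\kappa^{-2m}\|h\|_{H^m}\|g\|_{H^{m-1}}
\le1+C\kappa^{-2m}\varepsilon^{1/m}N .
\]
The points of $D\setminus A$ add at most $q\varepsilon^2N^2/\lambda$ to the squared
norm. Hence
$N^2\le1+(C\kappa^{-2m}\varepsilon^{1/m}+q\varepsilon^2/\lambda)N^2$. Divide by $N^2$
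and use \eqref{eq:N}. \qed
\end{proof}

The third lemma says that if the points of a batch learn little from their
predecessors, then on average they also learn little from their successors.

\begin{lemma}\label{lem:avg}
Let $J=\{y_1,\dots,y_n\}$ and $v_i=\sigma^2_{A\cup\{y_1,\dots,y_{i-1}\}}(y_i)$. Then
\[
\sum_i\big(\sigma_A^2(y_i)-\sigma_{A\cup J}^2(y_i)\big)
\le2\sum_i\big(\sigma_A^2(y_i)-\lambda\log(1+v_i/\lambda)\big).
\]
\end{lemma}
\begin{proof}
Let $G=\lambda^{-1}(k_A(y_i,y_j))_{ij}$. The left side equals
$\lambda\operatorname{tr}(G-G(I+G)^{-1})$. By the chain rule for determinants, the right
side equals $2\lambda\operatorname{tr}(G-\log(I+G))$. It suffices to show that
$u+\frac{u}{1+u}-2\log(1+u)\ge0$ for $u\ge0$. This function vanishes at $0$ and has
derivative $u^2/(1+u)^2$. \qed
\end{proof}

We now come to the main lemma. In its applications, $\ell_s$ measures the lowest
acquisition value at which the ball has been queried up to round $s$. Condition
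\eqref{eq:wait} says that the uncertainty at a point waiting to be queried falls no
faster than this level.

\begin{lemma}[A fresh query exists]\label{lem:fresh}
There is a constant $c$ with the following property. Let $B\subset\X$ be a ball of
radius $b$, and let $t\le T$, $\theta\in(0,1/50]$ and $H\ge1$. Let $\mathcal I$ consist
of all but at most $H$ of the rounds $s<t$ with $x_s\in B$. Let
$(\ell_s)_{s\in\mathcal I}$ be nonincreasing, with values in an interval of length $H$.
Suppose that
\begin{equation}\label{eq:wait}
\log\frac{\sigma_{s'}(x_s)}{\sigma_s(x_s)}\le\theta+\ell_{s'}-\ell_s
\qquad\text{for all $s'\le s$ in $\mathcal I$,}
\end{equation}
and that
\begin{equation}\label{eq:small}
\varepsilon:=\max_B\sigma_t\le c\Big(\frac{\theta b}{H\log T}\Big)^{p/3}.
\end{equation}
Then some $s\in\mathcal I$ satisfies $\sigma_t(x_s)\ge(1-21\theta)\,\sigma_s(x_s)$.
\end{lemma}
\begin{proof}
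Delete from $\mathcal I$ the rounds counted in Lemma~\ref{lem:count}. Then at most
$q=H+C\theta^{-d-1}$ rounds $s<t$ with $x_s\in B$ lie outside $\mathcal I$. Put
\[
K_1=\lceil H/\theta\rceil,\qquad K_2=\lceil\log_2(T/\varsigma^2)\rceil,\qquad
\kappa=\frac{b}{2K_1K_2}.
\]
Let $u=\theta b/(H\log T)\le\theta/H$. We have $1/\kappa\le C/u$,
$\varepsilon^{1/m}\le c^{1/m}u^{2m+1}$ and $\varepsilon^2\le c^2u^{d+2}$. So for small
$c$, the loss in Lemma~\ref{lem:screen} satisfies
\begin{equation}\label{eq:loss}
C\kappa^{-2m}\varepsilon^{1/m}+q\varepsilon^2/\lambda\le\theta .
\end{equation}

For $0\le j\le K_1K_2$, let $B_j\subset B$ be the concentric ball of radius
$b/2+j\kappa$. Some round of $\mathcal I$ has its query in $B_0$. Otherwise
Lemma~\ref{lem:screen}, with $A=\emptyset$ and $D=A_t$, would give
$\sigma_t^2\ge1-\theta$ at the center, contrary to \eqref{eq:small}. Let $s_j$ be the
last round of $\mathcal I$ whose query lies in $B_j$. The sequence $s_j$ is
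nondecreasing.

\emph{A period of nearly constant level.} By the pigeonhole principle, some
$j\in\{0,K_2,\dots,(K_1-1)K_2\}$ satisfies $\ell_{s_j}-\ell_{s_{j+K_2}}\le\theta$. Fix
this $j$ and put $A=A_{s_j}$. For $0\le i\le K_2$, define
\[
J_i=\{s\in\mathcal I:\ s\ge s_j,\ x_s\in B_{j+i}\},\qquad
W_i=\sum_{s\in J_i}\sigma_A^2(x_s).
\]
Each $s\in J_i$ lies between $s_j$ and $s_{j+K_2}$, so \eqref{eq:wait} gives
$\sigma_s^2(x_s)\ge e^{-4\theta}\sigma_A^2(x_s)$. Since also
$\sigma_s^2(x_s)\le\theta\lambda$,
\begin{equation}\label{eq:log}
\lambda\log\big(1+\sigma_s^2(x_s)/\lambda\big)\ge(1-\theta/2)\,\sigma_s^2(x_s)
\ge(1-5\theta)\,\sigma_A^2(x_s).
\end{equation}

\emph{A light shell.} We have $W_0\ge\varsigma^2$ and $W_{K_2}\le T$. Hence
$W_{i+1}\le2W_i$ for some $i<K_2$. Let $A'=A\cup\{x_s:s\in J_{i+1}\}$, and apply
Lemma~\ref{lem:avg} to these new points in chronological order. The variance $v$
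attached there to $x_s$ is at least $\sigma_s^2(x_s)$, because it conditions on a subset
of $A_s$. All terms on the left of that lemma are nonnegative, so \eqref{eq:log} gives
\[
\sum_{s\in J_i}\big(\sigma_A^2(x_s)-\sigma_{A'}^2(x_s)\big)\le10\theta W_{i+1}
\le20\theta W_i .
\]
Thus some $s\in J_i$ has
$\sigma_{A'}^2(x_s)\ge(1-20\theta)\sigma_A^2(x_s)\ge(1-20\theta)\sigma_s^2(x_s)$.

\emph{The remaining queries.} The ball of radius $\kappa$ around $x_s$ lies in
$B_{j+i+1}$, so it contains at most $q$ points of $A_t\setminus A'$. By
Lemma~\ref{lem:screen} and \eqref{eq:loss},
\[
\sigma_t^2(x_s)\ge(1-\theta)\,\sigma_{A'}^2(x_s)\ge(1-21\theta)\,\sigma_s^2(x_s).
\]
Taking square roots finishes the proof. \qed
\end{proof}

We also need two elementary facts.

\begin{lemma}\label{lem:ball}
Let $\rho\in(0,1]$, $x\in\X$ and $|x-x^\dagger|>\rho$. There is a ball $B\subset\X$ of
radius $b=\rho/(8\sqrt d)$ such that every $y\in B$ satisfies $|y-x|\le\rho$ and
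$|y-x^\dagger|\le|x-x^\dagger|-\rho/4$. A $\rho$-local optimizer that lies in $B$ is a
maximizer over $B$.
\end{lemma}
\begin{proof}
Let $x'$ be the point of the segment $[x,x^\dagger]$ at distance $\rho/2$ from $x$.
Center $B$ at the point of $[b,1-b]^d$ nearest to $x'$. Every point of $B$ is within
$b\sqrt d+b\le\rho/4$ of $x'$, which gives all the claims. \qed
\end{proof}

\begin{lemma}\label{lem:psi}
For all real $z,g$ and all $w>0$,
\begin{equation}\label{eq:tangent}
\Psi(g,w)\ge\Phi(z)g+\phi(z)w,
\end{equation}
with equality at $z=g/w$. For $z\ge1$ we have $\Psi(z,1)\le1.1z$. For $z\le1$ we have
\[
\Phi(z)\le\min\{0.85,\ 4\phi(z)\},\qquad
\tfrac15\Psi(z,1)\le\phi(z)\le6(1+|z|)^2\,\Psi(z,1).
\]
\end{lemma}
\begin{proof}
For a standard normal $Z$, we have
$\Psi(g,w)=\mathbb{E}(g+wZ)_+\ge\mathbb{E}[(g+wZ)\mathbf 1_{Z>-z}]$, which is
\eqref{eq:tangent}. For $z\ge1$, $\Psi(z,1)=z+\Psi(-z,1)\le z+0.1$. The ratio
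$\Phi(z)/\phi(z)=\int_0^\infty e^{zu-u^2/2}du$ is increasing and is below $4$ at $z=1$,
and $\Phi(1)<0.85$. Finally,
\[
\frac{\Psi(z,1)}{\phi(z)}=1+\frac{z\Phi(z)}{\phi(z)}=\int_0^\infty ue^{zu-u^2/2}\,du .
\]
The middle expression is at most $5$ for $z\le1$. The integral over $u\le1/(1+|z|)$ is
at least $1/(2e(1+|z|)^2)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ei}}

\begin{proof}
Put $\delta=\beta/\omega$ and $w_t=\omega\sigma_t$, so that $|\mu_t-f|\le\delta w_t$.
Define
\[
\Delta_t=f^\dagger-\xi_t,\qquad z_t=\frac{\mu_t(x_t)-\xi_t}{w_t(x_t)},\qquad
L(x)=0.99-0.09\,\frac{|x-x^\dagger|}{\sqrt d}.
\]
Then $0.9\le L\le0.99$ on $\X$. The sequence $\Delta_1,\dots,\Delta_{T+1}$ is
nonincreasing and, by \eqref{eq:conf}, lies in $[\varsigma,3]$. Call round $s$
\emph{good} if $a_s(x_s)\ge L(x_s)\Delta_s$, and call it a \emph{jump} if $z_s>1$. We
will show that every round is good.

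\emph{Step 1: good rounds.} If $s$ is good and is not a jump, Lemma~\ref{lem:psi} gives
\begin{equation}\label{eq:range}
0.9\varsigma\le a_s(x_s)\le5\phi(z_s)w_s(x_s)\le5\phi(z_s)T\le2T .
\end{equation}
Hence $z_s^2\le C\log T$. By the same lemma, for a constant $C_1\ge1$,
\begin{equation}\label{eq:elastic}
\tfrac15a_s(x_s)\le\phi(z_s)w_s(x_s)\le C_1(\log T)\,a_s(x_s).
\end{equation}
Fix
\[
\theta=\frac{0.02\,\rho}{22\,C_1\sqrt d\,\log T}.
\]
By \eqref{eq:omega} we may assume $9\delta\le\theta$. In particular, $\delta\le0.001$.

If $s$ is a good jump, then $z_sw_s(x_s)\ge a_s(x_s)/1.1\ge0.81\Delta_s$, and so
\[
\xi_{s+1}-\xi_s\ge(z_s-2\delta)\,w_s(x_s)\ge0.8\Delta_s .
\]
Thus $\Delta_{s+1}\le\Delta_s/5$, and there are at most $C\log T$ good jumps.

\emph{Step 2: comparing two rounds.} Let $s$ be a round that is not a jump, and let $t'$
be any round. Apply \eqref{eq:tangent} with $z=z_s$, and use
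$|\mu_{t'}-\mu_s|\le\delta(w_{t'}+w_s)$ and $\Phi(z_s)\le4\phi(z_s)$. This gives
\begin{align}
a_{t'}(x_s)-a_s(x_s)\ge{}&\Phi(z_s)(\Delta_{t'}-\Delta_s)\nonumber\\
&+\phi(z_s)\big[(1-4\delta)w_{t'}(x_s)-(1+4\delta)w_s(x_s)\big].\label{eq:compare}
\end{align}

\emph{Step 3: a fresh query near the first failure.} Suppose that $t$ is the first round
that is not good. By \eqref{eq:tangent} with $z=3$, and since $\delta\le\phi(3)$,
\[
a_t(x^\dagger)\ge\Phi(3)\big(\Delta_t-\delta w_t(x^\dagger)\big)+\phi(3)w_t(x^\dagger)
\ge0.99\Delta_t>a_t(x_t).
\]
So $|x_t-x^\dagger|>\rho$. Let $B$ be the ball given by Lemma~\ref{lem:ball} for
$x=x_t$. Let $\mathcal I$ be the set of rounds $s<t$ with $x_s\in B$ that are not jumps.
For $s\in\mathcal I$, put
\[
M_s=\min\{a_{t'}(x_{t'}):t'\in\mathcal I,\ t'\le s\},\qquad\ell_s=5\log M_s .
\]
We check the hypotheses of Lemma~\ref{lem:fresh}. All rounds before $t$ are good. By
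Step~1, both the number of omitted rounds and the range of $\ell_s$ are at most
$H=C\log T$.

Let $s'\le s$ be in $\mathcal I$, and let $t'\le s'$ attain $M_{s'}$. Local optimality
of $x_{t'}$ gives $a_{t'}(x_s)\le M_{s'}$. We also have $a_s(x_s)\ge M_s$,
$\Delta_{t'}\ge\Delta_s$ and $w_{t'}\ge w_{s'}$. Insert these facts in
\eqref{eq:compare} and divide by $\phi(z_s)w_s(x_s)\ge M_s/5$. We obtain
\[
(1-4\delta)\frac{\sigma_{s'}(x_s)}{\sigma_s(x_s)}
\le1+4\delta+5\Big(\frac{M_{s'}}{M_s}-1\Big)
\le(1+4\delta)\Big(\frac{M_{s'}}{M_s}\Big)^5 .
\]
This proves \eqref{eq:wait}, because
$\log\frac{1+4\delta}{1-4\delta}\le9\delta\le\theta$.

For $y\in B$, local optimality of $x_t$ and \eqref{eq:tangent} with $z=0$ give
\[
3\ge a_t(x_t)\ge a_t(y)\ge\tfrac12\big(-2-\delta w_t(y)\big)+0.39\,w_t(y).
\]
Hence $\sigma_t\le11/\omega$ on $B$. Since $\theta b/(H\log T)\ge c(\rho/\log T)^3$,
condition \eqref{eq:small} follows from \eqref{eq:omega}. Lemma~\ref{lem:fresh} now
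provides $s\in\mathcal I$ with $w_t(x_s)\ge(1-21\theta)w_s(x_s)$.

\emph{Step 4: the contradiction.} For this $s$ and $t'=t$, the bracket in
\eqref{eq:compare} is at least $-22\theta w_s(x_s)$. By \eqref{eq:elastic}, the choice
of $\theta$ and the goodness of $s$,
\[
a_t(x_t)\ge a_t(x_s)\ge\Big(1-\frac{0.02\rho}{\sqrt d}\Big)L(x_s)\Delta_s
-0.85(\Delta_s-\Delta_t).
\]
The point $x_s$ is closer to $x^\dagger$ than $x_t$ is, by at least $\rho/4$. So
$L(x_s)\ge L(x_t)+0.02\rho/\sqrt d$, and therefore
\[
a_t(x_t)\ge L(x_t)\Delta_s-0.85(\Delta_s-\Delta_t)\ge L(x_t)\Delta_t .
\]
Thus $t$ is good, which is a contradiction. Every round is good.

\emph{Step 5: regret.} By \eqref{eq:conf}, $r_t\le\Delta_t+(\delta-z_t)w_t(x_t)$. If $t$
is not a jump, \eqref{eq:range} gives $0.9\Delta_t\le a_t(x_t)\le2w_t(x_t)$ and
$|z_t|\le C\sqrt{\log T}$. Hence $r_t\le C\omega\sqrt{\log T}\,\sigma_t(x_t)$. If $t$ is
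a jump, then $r_t\le\Delta_t$, and by Step~1 these terms sum to less than $4$. The
Cauchy--Schwarz inequality and \eqref{eq:info} now give \eqref{eq:regret}. \qed
\end{proof}

\subsection{On Theorem~\ref{thm:ucb}}

For GP-UCB, the same scheme propagates an additive bound.

\begin{proof}
Put $\eta'=\eta\rho/(4\sqrt d)$ and $\theta=\eta'/100$. By the hypothesis on $\omega$,
we may assume that $\omega\ge2\beta$ and
$\log\frac{\omega+\beta}{\omega-\beta}\le\theta$. From \eqref{eq:conf},
\begin{equation}\label{eq:sandwich}
f+(\omega-\beta)\sigma_t\le a_t\le f+(\omega+\beta)\sigma_t .
\end{equation}
We claim that $a_t(x_t)\ge f^\dagger-\eta|x_t-x^\dagger|/\sqrt d$ for all $t\le T$.

Let $t$ be the first round in which this fails, and put $a^*=a_t(x_t)\in[-1,1]$. Since
$a_t(x^\dagger)\ge f^\dagger>a^*$, we have $|x_t-x^\dagger|>\rho$. Take $B$ from
Lemma~\ref{lem:ball}, and let $\mathcal I$ contain all rounds $s<t$ with $x_s\in B$. On
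$B$ we have $a_t\le a^*$, so $f\le a^*$ and $\sigma_t\le4/\omega$ there. By the
minimality of $t$, every $s\in\mathcal I$ satisfies $a_s(x_s)\ge a^*+\eta'$.

Define the running minimum $M_s$ as before, and let $\ell_s=\log(M_s-a^*)$. These
numbers lie in $[\log\eta',\log(2+2T)]$, an interval of length at most $H=C\log T$. For
$s'\le s$ in $\mathcal I$, local optimality at the round attaining $M_{s'}$ and
\eqref{eq:sandwich} give
\[
(\omega-\beta)\sigma_{s'}(x_s)\le M_{s'}-f(x_s),\qquad
(\omega+\beta)\sigma_s(x_s)\ge M_s-f(x_s).
\]
Since $f(x_s)\le a^*<M_s\le M_{s'}$, the ratio of the two right sides is at most
$e^{\ell_{s'}-\ell_s}$. This proves \eqref{eq:wait}. Condition \eqref{eq:small} follows
from the lower bound on $\omega$.

Take $s$ from Lemma~\ref{lem:fresh}, and put $G=a^*-f(x_s)\in[0,2]$. Then
\[
G\ge(\omega-\beta)\sigma_t(x_s)\ge(1-22\theta)(\omega+\beta)\sigma_s(x_s)
\ge(1-22\theta)(G+\eta').
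\]
So $\eta'\le66\theta$, a contradiction. The claim follows, and \eqref{eq:sandwich} gives
$r_t\le\eta+2\omega\sigma_t(x_t)$.

Now assume the additional hypothesis. If $r_t>2\eta$, the last bound gives
$r_t\le4\omega\sigma_t(x_t)$. Otherwise $x_t$ is within distance $\rho$ of a maximizer
of $f$, so $a_t(x_t)\ge f^\dagger$ and $r_t\le2\omega\sigma_t(x_t)$. Summing with
\eqref{eq:info} completes the proof. \qed
\end{proof}

\subsection{On Theorem~\ref{thm:var}}

We use an energy that measures how quickly the posterior covariance changes when all
queries are translated together. Up to a constant factor, it is the Fisher information
of this family of centered Gaussian measures. To first order, a new query changes the
energy by a multiple of the Laplacian of the variance at that query.

\begin{proof}
Let $e(x)=\lambda^{-1/2}k(\cdot,x)$. Since $k$ is $C^4$, this is a $C^2$ map into the
reproducing kernel Hilbert space of $k$. At round $t$, define
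\[
V=I+\sum_{i<t}e(x_i)\otimes e(x_i),\qquad
V_j=\sum_{i<t}\big(\partial_je\otimes e+e\otimes\partial_je\big)(x_i),
\]
and put
\[
S_j=V^{-1/2}V_jV^{-1/2},\qquad v(x)=V^{-1/2}e(x),\qquad
E_t=\sum_{j=1}^d\|S_j\|_{\HS}^2 .
\]
Here $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Each $S_j$ is self-adjoint and has
finite rank. We have $E_1=0$ and
$\sigma_t^2(x)/\lambda=\ip{e(x),V^{-1}e(x)}=\|v(x)\|^2$.

By stationarity, $\ip{e(x),V^{-1}e(x)}$ does not change when $x$ and all the queries are
translated by the same vector. Differentiating along the $j$th coordinate gives the
first identity below. Differentiating that identity in $x$ gives the second:
\begin{equation}\label{eq:translate}
\partial_j\|v\|^2=\ip{v,S_jv},\qquad
\partial_j^2\|v\|^2=2\ip{\partial_jv,S_jv}.
\end{equation}
The first identity shows that $|\nabla\log\sigma_t^2|\le\sqrt{E_t}$ everywhere. We now
bound $E_t$.

From here on, evaluate $v$ and its derivatives at $x_t$. Adding the query $x_t$ replaces
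$V$ by $V^{1/2}UV^{1/2}$ and $V_j$ by $V^{1/2}Q_jV^{1/2}$, where
\[
U=I+v\otimes v,\qquad Q_j=S_j+\partial_jv\otimes v+v\otimes\partial_jv .
\]
Since $\|S_j\|_{\HS}^2=\operatorname{tr}((V^{-1}V_j)^2)$, its new value is
$\|U^{-1/2}Q_jU^{-1/2}\|_{\HS}^2$. This is at most $\|Q_j\|_{\HS}^2$, because
$U\succeq I$. Expanding the square and using \eqref{eq:translate}, we find
\[
E_{t+1}\le E_t+2\nabla^2\|v\|^2+4\|v\|^2\sum_j\|\partial_jv\|^2 .
\]
The hypothesis says that
\[
\nabla^2\|v\|^2=2\sum_j\|\partial_jv\|^2+2\ip{v,\nabla^2v}\le0 .
\]
It therefore also gives
$\sum_j\|\partial_jv\|^2\le\|v\|\,\|\nabla^2e(x_t)\|\le C\|v\|$. Hence
$E_{t+1}\le E_t+C\sigma_t^3(x_t)$.

In any finite run, consider the $n$ rounds with the largest values of $\sigma_t(x_t)$.
Deleting all other queries can only increase these values. By \eqref{eq:info}, the $n$th
largest of them has square at most $2(1+\lambda)\gamma_n/n$. Consequently
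\[
\sup_tE_t\le C\sum_n(\gamma_n/n)^{3/2}<\infty .
\]
This proves the gradient bound, and integrating it over the torus gives the Harnack
inequality. Finally, $\max_x\sigma_t^2(x)\le\max_x\sigma_s^2(x)\le C\sigma_s^2(x_s)$ for
every $s\le t$. Average over $s$ and apply \eqref{eq:info}. \qed
\end{proof}

\section{Conclusion}

With a Mat\'ern kernel and a moderately enlarged exploration scale, a $\rho$-local
optimizer cannot generate the data that would trap it. The standard global regret bounds
for EI and GP-UCB then hold, up to polylogarithmic factors, with one start per round and
any initialization. For EI the bound is uniform over objectives.

Theorems~\ref{thm:ei} and~\ref{thm:ucb} assume a known horizon and fixed
hyperparameters, and they do not cover probability of improvement or the squared
exponential kernel. They also require optimality on a ball of positive radius, which is
more than a gradient method certifies. Theorem~\ref{thm:var} removes this requirement
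for pure exploration on a torus. We have not determined whether it can be removed for
cumulative regret.

\end{document}
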